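# The Limits of Neutrality in Temporal Deontic STIT Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel and Lyon proved that the temporal deontic STIT logic TDS is the logic both of utilitarian frames and of neutral frames, which have no utility function. Two utility values suffice for their result. We show that, for two or more agents, neither fact survives the addition of axioms. We give two consistent, finitely axiomatized extensions of TDS without neutral frames. One is complete for its two-valued frames. The other is complete for its $\mathbb N$-valued frames and has no frame over a finite scale. We then show that the least upper bound on the number of values needed to validate a single axiom is the Löwenheim number of second-order logic. In particular, some axiom has utilitarian frames but no real-valued one. Last, we prove that neutral frames always suffice in the language without tense and the grand coalition.

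## 1 Introduction

A formal model of ethical decision-making must say where obligations come from. Horty's deontic STIT theory derives them from utilities, through a dominance ordering of each agent's choices [9]. Moral value is hard to quantify, so it matters how much of the resulting logic depends on the numbers.

Van Berkel and Lyon [2] gave a reassuring answer. Their logic TDS combines Murakami's atemporal deontic STIT logic [12] with Lorini's temporal STIT logic [11]. It is complete for *neutral* frames, which merely mark some choices as ideal. Every neutral frame can be given a utility function inducing the same obligations, and so TDS is also complete for utilitarian frames. Neutral semantics has since been used to compare ought-implies-can principles [3] and to treat discrete time [13].

A particular normative theory adds principles to the base logic. One would therefore like to strengthen the result of [2]: whenever an extension of TDS is complete for utilitarian frames, it should be complete for neutral frames, or at least for frames over some familiar scale. We show that this fails for any number $n\ge2$ of agents.

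Our contributions are the following. First, we give consistent, finitely axiomatized extensions of TDS that are complete for utilitarian frames but have no neutral frame. One of them has frames only over scales with an infinite ascending sequence (Sec. 3). Second, we show that every second-order definable infinite regular cardinal is the exact number of utility values required by some axiom. This yields the optimal bound for all axioms, and an axiom for which the reals do not suffice (Sec. 4). Last, we locate the cause. In Murakami's language, the logic of any class of utilitarian frames is the logic of a class of neutral frames. Adding either tense or the grand coalition destroys this property (Secs. 4 and 5).

The closest earlier results belong to general modal logic. Thomason found a consistent tense logic without Kripke frames [15]. Gabbay [6] and Gerson [7] found logics that are complete for neighbourhood frames but not for Kripke frames. In our setting the neighbourhoods cannot be chosen freely, since a single utility function must induce those of all agents. Thomason [16] and Kracht [10] encoded second-order logic in modal axioms, and Kracht used this to force very large frames. We borrow that idea in Lemma 4. Size alone gives no lower bound on utilities, however, because neutral frames of every size can be represented with two values.

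The objections to two-valued utilities in [2] (see also [1]) concern utilities that are constant along histories. Our lower bounds hold for arbitrary assignments of utilities to worlds.

## 2 Neutral and Utilitarian Frames

In this section we recall the two semantics of [2] and describe both in terms of filters. We work in ZFC. Let $Ag=\{1,\dots,n\}$, where $n\ge 2$ unless stated otherwise. Formulae are given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi\mid\otimes_i\phi .$$
The duals of $\Box,[i],[Ag],\mathsf G,\mathsf H$ are $\Diamond,\langle i\rangle,\langle Ag\rangle,\mathsf F,\mathsf P$.

**Definition 1 (Skeletons).** A *skeleton* is a non-empty set $W$ with equivalence relations $R_\Box,R_{[i]},R_{[Ag]}$ and a transitive, serial relation $<$. The $R_\Box$-classes are *moments*, and the $R_{[i]}$-classes are *choices* of $i$. We require:

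- **(C1)** $R_{[i]}\subseteq R_\Box$.
- **(C2)** Any choices $K_1,\dots,K_n$ of the respective agents at one moment have a non-empty intersection, called a *cell*.
- **(C3)** $R_{[Ag]}\subseteq\bigcap_iR_{[i]}$.
- **(T4), (T5)** Any two successors of a world are equal or comparable, and likewise for predecessors.
- **(T6)** If $w<u$ and $uR_\Box v$, then $wR_{[Ag]}w'$ and $w'<v$ for some $w'$.
- **(T7)** If $wR_\Box v$, then $w\not<v$.

The non-deontic operators are the boxes of these relations, with $\mathsf G$ interpreted by $<$ and $\mathsf H$ by its converse. A *history* is a maximal $<$-chain.

**Definition 2 (Frames).** A *neutral frame* is a skeleton with a non-empty set of *ideal* choices for each agent at each moment. Here $\otimes_i\phi$ holds iff $\phi$ holds throughout all ideal choices of $i$ at the current moment. This restates conditions (D8)–(D11) of [2].

A *scale* is a linear order $L$. An *$L$-frame*, or *utilitarian frame*, is a skeleton with a function $util:W\to L$. A *state* for $i$ is an intersection of one choice for each other agent at the given moment. For choices $K,K'$ of $i$ at one moment, put $K\preceq K'$ iff
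$$util(v)\le util(v')\quad\text{for all states }S,\ v\in K\cap S,\ v'\in K'\cap S .$$
Let $\prec$ be the strict part of $\preceq$, and let $\|\phi\|$ be the truth set of $\phi$. Then $\otimes_i\phi$ holds iff for every current choice $K\not\subseteq\|\phi\|$ there is $K'\succ K$ such that $K'$ and all $K''\succeq K'$ are included in $\|\phi\|$.

A frame *of* a formula or logic is a frame on which it is valid. We use the following published result.

**Fact 1 ([2, Thms. 1–5]).** *The theorems of the calculus TDS are exactly the formulae valid on all neutral frames, and exactly those valid on all $\mathbb N$-frames.*

The rules of TDS are modus ponens, necessitation for $\Box,\mathsf G,\mathsf H$, and an irreflexivity rule. We write $\mathrm{TDS}+\Gamma$ for the calculus with all substitution instances of $\Gamma$ as further axioms.

The relation $\preceq$ is transitive by (C2), but it need not be reflexive. Let $\sqsubseteq$ be its reflexive closure. The *cone* of $K$ is $K{\uparrow}=\{K'\mid K\sqsubseteq K'\}$. A set $P$ of choices of $i$ at a moment is *large* if every cone contains a cone included in $P$. In a neutral frame, $P$ is *large* if it contains all ideal choices. In both cases, a set is *null* if its complement is large.

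Proofs not given in the main text are in App. A.

**Lemma 1.**

1. *In every frame, the large sets of an agent at a moment form a proper filter, and $\otimes_i\phi$ holds iff $\{K\mid K\subseteq\|\phi\|\}$ is large.*
2. *Every neutral frame admits a $\{0,1\}$-valued utility function with the same large sets.*
3. *Every frame of $\Gamma$ is a frame of $\mathrm{TDS}+\Gamma$.*

Neutral frames thus correspond to principal filters. A difference between the two semantics can only arise where some agent has infinitely many choices.

Our examples live at *roots*, that is, at moments where $\mathsf H\bot$ holds. By (T6), this formula is constant on each moment. We call the choices of agent 1 *rows* and those of agent 2 *columns*.

Worlds at a root can be labelled without variables. The formula $d_k:=\mathsf P^k\top\wedge\neg\mathsf P^{k+1}\top$ says that there are exactly $k$ predecessors. Put
$$\ell_0:=\neg\mathsf Fd_1,\qquad \ell_k:=\mathsf Fd_k\wedge\neg\mathsf Fd_{k+1}\quad(k\ge1).$$
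The first world of a history of order type $(k+1)+\mathbb Q$ satisfies $\ell_k$ and no other $\ell_j$.

A *fan* is a skeleton with a single root such that every history begins at the root, the $[Ag]$-classes at the root are the cells, and all later moments are singletons. Any set with $n$ partitions satisfying (C2) is the root of a fan, and we may prescribe the label of each of its worlds.

## 3 Complete Extensions of TDS without Neutral Frames

In this section we axiomatize an agent who has an infinite sequence of ever better choices. We use three exclusive and exhaustive labels:
$$e:=\ell_0,\qquad a:=\ell_1,\qquad b:=\neg e\wedge\neg a .$$
They are meant to hold in the cell $(x,y)$ of an $\omega\times\omega$ matrix when $x=y$, $x<y$ and $x>y$, respectively. For $\ell\in\{a,b\}$ define
$$\langle\ell\rangle\phi:=\langle1\rangle(\ell\wedge\langle2\rangle(e\wedge\phi)),\qquad[\ell]\phi:=\neg\langle\ell\rangle\neg\phi .$$
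Further, put
$$\mathsf E\phi:=\phi\vee\langle a\rangle\phi\vee\langle b\rangle\phi,\qquad col(\phi):=\langle1\rangle(e\wedge[2]\phi).$$

A row and a column are *matched* if their cell contains an $e$-world. For rows $x,x'$, write $xR_\ell x'$ if $x$ has an $\ell$-world in some column matched with $x'$. On formulae that are constant on rows, $\langle\ell\rangle$ is the diamond of $R_\ell$.

The normal bimodal logic of the Kripke frame $(\omega,<,>)$ is finitely axiomatizable ([14]; see also [8, Ch. 8]). We call it $\mathbf T_\omega$, write its diamonds as $\langle a\rangle$ and $\langle b\rangle$, and fix a finite axiomatization.

**Definition 3 (The Logics $\Lambda_2$ and $\Lambda_\omega$).** Both logics extend TDS with the axiom **X1**, $\mathsf H\bot\vee\mathsf{PH}\bot$, and with $\mathsf H\bot\to\psi$ for each of the following formulae $\psi$:

- **X2** $\ [i]p\to\Box p$, for $i\ge3$;
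- **X3** $\ (e\to[Ag]e)\wedge(a\to[Ag]a)$;
- **X4** $\ \langle i\rangle e\wedge\big(e\wedge[i]p\to[j](e\to[i]p)\big)$, for $\{i,j\}=\{1,2\}$;
- **X5** the axioms of $\mathbf T_\omega$, with each variable $p$ replaced by $[1]p$;
- **X6** $\ \otimes_1p\leftrightarrow\langle a\rangle[a][1]p$;
- **X7** $\ \otimes_2p\leftrightarrow\eta(col(p))$.

Here $\eta(q):=\mathsf E([b]\bot\wedge q)$ for $\Lambda_2$, and $\eta(q):=\langle a\rangle[a]q$ for $\Lambda_\omega$.

**Theorem 1 (FAILURE OF NEUTRALITY).** *Let $n\ge2$. The logics $\Lambda_2$ and $\Lambda_\omega$ are consistent and have no neutral frames. Moreover:*

1. *If $|L|\ge2$, then $\Lambda_2$ is sound and complete for its $L$-frames.*
2. *If $L$ has an infinite strictly ascending sequence, then $\Lambda_\omega$ is sound and complete for its $L$-frames. Otherwise it has no $L$-frame.*

Call a root *standard* if agents $i\ge3$ have one choice there, and the rows and columns can be numbered by $\omega$ so that every world has the label intended above.

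**Lemma 2.** *A neutral or utilitarian frame validates $\Lambda_2$, respectively $\Lambda_\omega$, iff every history has a first world and every root satisfies the following:*

- *it is standard;*
- *the large sets of rows are the cofinite sets;*
- *the large sets of columns are those containing column $0$, respectively the cofinite sets.*

The next lemma uses the fact that the agents share one utility function.

**Lemma 3.** *If $\Lambda_\omega$ has an $L$-frame, then $L$ has an infinite strictly ascending sequence.*

*Proof.* Work at a root. By Lemma 2, the null sets of rows and of columns are the finite sets. Let $u(x,y)$ be the utility of some fixed world in the cell $(x,y)$. Then $u$ is $\sqsubseteq$-monotone in each argument.

Single rows are null, so there are rows $z_0\prec z_1\prec\cdots$. Since $z_{3k+2}\not\preceq z_{3k+1}$, some column $y_k$ contains worlds $v\in z_{3k+1}$ and $v'\in z_{3k+2}$ with $util(v)<util(v')$. Putting $x_k:=z_{3k}$, we get
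$$u(x_k,y_k)\le util(v)<util(v')\le u(x_{k+1},y_k).$$

We claim that $(y_k)$ has an infinite $\sqsubseteq$-ascending subsequence. This is clear if a column occurs infinitely often. Otherwise $Z=\{y_k\mid k\in\omega\}$ is infinite, hence not null. So there is a cone all of whose subcones meet $Z$. Finite sets are null, so each of these subcones meets $Z$ in an infinite set. We can therefore pick $k_0<k_1<\cdots$ with $y_{k_0}\sqsubseteq y_{k_1}\sqsubseteq\cdots$, as claimed. For all $j$,
$$u(x_{k_j},y_{k_j})<u(x_{k_j+1},y_{k_j})\le u(x_{k_{j+1}},y_{k_{j+1}}).\qquad\square$$

*Proof of Theorem 1.* The cofinite filter is not principal, so Lemma 2 excludes neutral frames. Lemma 3 gives the last sentence of the theorem, and Lemma 1(3) gives soundness.

At a standard root, give all worlds of the cell $(x,y)$ the utility
$$u_2(x,y):=\begin{cases}1&\text{if }y<x,\\0&\text{otherwise,}\end{cases}\qquad\text{or}\qquad u_\omega(x,y):=x+y .$$
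Both functions order the rows as $\omega$. The first makes column $0$ the unique best column, and the second orders the columns as $\omega$. So they produce the large sets that Lemma 2 requires for $\Lambda_2$ and $\Lambda_\omega$, respectively. A fan with such a root proves consistency.

For completeness, let $\Lambda$ be either logic and let $\chi$ be $\Lambda$-consistent. We satisfy $\chi$ on a frame of $\Lambda$ with scale $\{0,1\}$, respectively $\omega$. This suffices, since embedding the scale in $L$ does not change dominance.

*Step 1: a neutral model.* The formula $\chi':=\mathsf H\bot\wedge(\chi\vee\mathsf F\chi)$ is $\Lambda$-consistent. Otherwise $\Lambda$ proves $\mathsf H\bot\to\neg\chi$ and $\mathsf H(\mathsf H\bot\to\mathsf G\neg\chi)$, and these yield $\neg\chi$ by X1.

By Fact 1, every finite subset of $\{\chi'\}\cup\{\Box\psi\mid\psi\in\Lambda\}$ has a neutral model. Neutral frames form a first-order definable class, so by compactness the whole set has a neutral model $N$. Thus $N$ has a root $m$ in which $\chi'$ holds somewhere and all instances of X2–X7 hold everywhere. The underlying frame does not validate $\Lambda$, and we shall rebuild its root.

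*Step 2: types.* Let $\Sigma$ consist of the subformulae of $\chi',e,a,b$. The *$\Sigma$-theory* of a world is the set of members of $\Sigma$ true there. The *type* of an $[Ag]$-class in $m$ is the set of $\Sigma$-theories of its worlds. Below, $t$ ranges over the finitely many types occurring in $m$.

Being in a class of type $t$ is expressible by a formula, using $[Ag]$ and $\langle Ag\rangle$. By X3, all worlds of such a class have the same label $\ell(t)$. By X4, every row and every column is matched. Also by X4, two rows matched with one column contain the same types, as do two columns matched with one row.

Let $M$ be the Kripke model on the rows of $m$ with relations $R_a,R_b$ and the following variables:

- $r_t$ is true at $x$ iff $t$ occurs in $x$;
- $c_t$ is true at $x$ iff $t$ occurs in the columns matched with $x$.

These sets of rows are definable in $N$. By X5, all substitution instances of the axioms of $\mathbf T_\omega$ hold throughout $M$. Hence so do all theorems of $\mathbf T_\omega$.

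Read $\langle e\rangle\phi$ and $[e]\phi$ as $\phi$, and put $\bar a=b$, $\bar b=a$, $\bar e=e$. For $\phi\in\Sigma$, let $r^\phi$ be the conjunction of all $\neg r_t$ such that some member of $t$ omits $\phi$. Define $c^\phi$ likewise. We claim that the following formulae hold throughout $M$:

1. $r_t\to\langle\ell(t)\rangle c_t$ and $c_t\to\langle\overline{\ell(t)}\rangle r_t$.
2. $\bigwedge_{t\notin T}\neg r_t\to[\ell]\bigvee\{c_t\mid t\in T,\ \ell(t)=\ell\}$, for each set $T$ of types and each $\ell\in\{e,a,b\}$.
3. The Boolean formula saying that $\{t\mid r_t\}$ is the set of types of some row of $m$, and $\{t\mid c_t\}$ is that of some column of $m$.
4. $\mathsf Er_t$.
5. For $\otimes_1\phi\in\Sigma$, the formula $\langle a\rangle[a]r^\phi$ or its negation, according as $\otimes_1\phi$ is true or false in $m$. Likewise for $\otimes_2\phi\in\Sigma$ and $\eta(c^\phi)$.

Items 2 and 3 and the first half of 1 follow from the definitions and the facts about matching. For the second half of 1, let $t$ occur in row $x$, in a column matched with $x'$. If $\ell(t)=e$, then $x$ and $x'$ contain the same types. Otherwise $xR_{\ell(t)}x'$, and we apply the theorem $r_t\to[\ell]\langle\bar\ell\rangle r_t$ of $\mathbf T_\omega$ with $\ell=\ell(t)$.

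For 4, let $t$ occur in a row $x'$ matched with a column $y$. Any row $x$ meets $y$. So either $x$ is matched with $y$, or $xR_ax'$, or $xR_bx'$. Item 5 follows from X6 and X7.

*Step 3: transfer to $\omega$.* Let $\xi$ be the conjunction of the finitely many formulae in 1–5. Since $\xi\wedge[a]\xi\wedge[b]\xi$ holds in $M$, its negation is not in $\mathbf T_\omega$. So some valuation on $(\omega,<,>)$ makes $\xi$ true everywhere. Fix such a valuation.

*Step 4: the new frame.* A *block* of $N$ consists of an $[Ag]$-class in $m$, called its *base*, together with all successors of the worlds in that class. By (T6), a block minus its base is a union of moments. A block is closed under successors. By (T5), it is also closed under predecessors.

For $x,y\in\omega$, let $\ell(x,y)$ be the intended label of the cell $(x,y)$. For each type $t$ such that
$$\ell(t)=\ell(x,y),\qquad r_t\text{ holds at }x,\qquad c_t\text{ holds at }y,$$
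take a fresh copy of a block whose base has type $t$, and place that base in the cell $(x,y)$.

The bases together form the new root, and they are its $[Ag]$-classes. Agent 1 chooses $x$, agent 2 chooses $y$, and the other agents have one choice. The temporal order, the later moments with their partitions, and the valuation are copied from $N$. Use $u_2$ or $u_\omega$ at the root, and the utilities of Lemma 1(2) elsewhere.

Every cell is non-empty by item 2, so (C2) holds at the root. The other conditions of Definition 1 are immediate or inherited from the blocks. Labels depend only on histories, so the root is standard. By Lemma 2, we have a frame of $\Lambda$.

*Step 5: truth.* By item 1, the types in row $x$ are exactly those with $r_t$ true at $x$, and the types in column $y$ are exactly those with $c_t$ true at $y$. By item 4, every type occurs.

We show by induction on formulae in $\Sigma$ that each world agrees with its original in $N$. Only $\Box$, $[i]$ and $\otimes_i$ at the root look outside a block.

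- For $\Box\phi$, use the fact that the old and new roots contain the same types.
- For $[1]\phi$, let $w$ lie in row $x$. By item 3, some row $x'$ of $m$ has the same types as $x$. Then $x'$ contains a world with the $\Sigma$-theory of the original of $w$. This theory contains $[1]\phi$ iff $\phi$ holds throughout $x'$. By induction, that is so iff $\phi$ holds throughout $x$. The case $[2]\phi$ is symmetric.
- For $\otimes_1\phi$, the induction hypothesis says that $r^\phi$ holds at $x$ iff $\phi$ holds throughout row $x$. Now use item 5 and the validity of X6 on the new frame. For $\otimes_2\phi$, use $c^\phi$ and X7.
- For $i\ge3$, both $[i]\phi$ and $\otimes_i\phi$ are equivalent to $\Box\phi$ at either root, by X2.

Hence $\chi'$ holds somewhere in the new model, and so does $\chi$. $\square$

## 4 The Number of Utility Values

The logic $\Lambda_\omega$ is still served by the natural numbers, the scale used in [2]. In this section we determine how large a scale a single axiom can demand. The results concern the existence of frames; we do not claim that the calculi with these axioms are complete.

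If $\alpha$ has a utilitarian frame, let $val(\alpha)$ be the least $|L|$ such that $\alpha$ has an $L$-frame. By Lemma 1(2), $val(\alpha)\le2$ whenever $\alpha$ has a neutral frame. Say that $D\subseteq L$ *separates* $L$ if for all $v'<v$ in $L$ there is $l\in D$ with $v'<l\le v$. Thus $L$ separates itself, and $\mathbb Q$ separates $\mathbb R$.

**Theorem 2 (LOWER BOUND).** *Let $n\ge2$. From a second-order sentence $\sigma$ in the empty vocabulary one can compute a formula $\alpha_\sigma$, not containing $[Ag]$, with the following property. If $\mu$ is the least infinite regular cardinal satisfying $\sigma$, then:*

1. *$\alpha_\sigma$ has a frame with scale $(\mu,<)$ whose utilities are constant along histories;*
2. *$\alpha_\sigma$ has no neutral frame, and no $L$-frame for any $L$ separated by a set of size less than $\mu$.*

*In particular, $val(\alpha_\sigma)=\mu$.*

The idea is to make the obligations of the two agents compete. Agent 2 will have few null sets, so that a small scale can distinguish only few rows. Agent 1 will have so many null sets that more rows must be distinguished.

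To describe the columns we use a reduction in the style of [10,16]. A $\Pi^1_1$ sentence is a first-order sentence prefixed by universal quantifiers over relations.

**Lemma 4.** *Let $\theta$ be a $\Pi^1_1$ sentence in a finite vocabulary of binary relations, with only infinite models. One can compute a multimodal formula $\beta$, using the universal modality and finitely many further binary relations, such that the models of $\theta$ are exactly the reducts of the Kripke frames validating $\beta$.*

As usual, $V_\delta$ denotes the set of all sets of rank below $\delta$. A subset of $V_\delta$ is *bounded* if it is included in some $V_\gamma$ with $\gamma<\delta$.

**Lemma 5.** *From $\sigma$ one can compute a $\Pi^1_1$ sentence $\theta_\sigma$ in a finite binary vocabulary containing $\rho$ and $\sim$. The $\{\rho,\sim\}$-reducts of its models are, up to isomorphism, exactly the following structures:*

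- *the domain is $Y=V_{\nu+\nu}$, for an infinite regular cardinal $\nu$ satisfying $\sigma$;*
- *$y\mathrel\rho y'$ iff $y$ has smaller rank than $y'$;*
- *$Y$ is partitioned into $|Y|$ "lines" of size $|Y|$, and $y\sim y'$ iff $y,y'$ are distinct points of one line.*

*Proof of Theorem 2.* Apply Lemma 4 to $\theta_\sigma$ to obtain $\beta$. From the $\ell_k$, choose distinct labels $\mathsf{in}$, $\mathsf{blank}$, and $\mathsf{src}_R,\mathsf{tgt}_R$ for each relation symbol $R$ of the resulting vocabulary.

At any root, these labels induce a structure on the columns. Namely, $yRy'$ iff some row has a $\mathsf{src}_R$-world in $y$ and a $\mathsf{tgt}_R$-world in $y'$. On formulae that are constant on columns, the diamond of this relation is
$$\langle R\rangle\phi:=\langle2\rangle(\mathsf{src}_R\wedge\langle1\rangle(\mathsf{tgt}_R\wedge\phi)).$$
Obtain $\beta^*$ from $\beta$ by using these diamonds, reading the universal modality as $\Box$, and replacing each variable $p$ by $[2]p$. Then $\beta^*$ is valid at a root iff the column structure validates $\beta$.

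A row *covers* a column if all worlds in their cell satisfy $\mathsf{in}$. The formula $cov(p):=[1]([2]p\to\mathsf{in})$ says that the current row covers every column included in $\|p\|$. Let $\alpha_\sigma$ be the conjunction of X1 and the formulae $\mathsf H\bot\to\psi$, where $\psi$ ranges over X2, $\beta^*$ and the following:

- **Y1** $\ \otimes_2p\leftrightarrow\Diamond[\rho][2]p$;
- **Y2** $\ \Box([2]p\to[\sim]\neg[2]p)\to\otimes_1cov(p)$;
- **Y3** $\ cov(p)\to\Box([2]p\to\langle\sim\rangle\neg[2]p)$.

Suppose the columns at a root are as in Lemma 5. Then Y1 is valid there iff the null sets of columns are the bounded sets. Y2 is valid iff, for every set $q$ of columns meeting each line at most once, the rows covering all of $q$ form a large set. Y3 is valid iff no row covers a whole line.

**(1)** Let $Y=V_{\mu+\mu}$, expanded so as to validate $\beta$. Build a fan with columns $Y$, a single choice for each agent $i\ge3$, and two kinds of rows.

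- Each $x\subseteq Y$ that meets every line in a finite set gives a row. It has one world in each column $y$, labelled $\mathsf{in}$ if $y\in x$ and $\mathsf{blank}$ otherwise.
- Each triple $(R,y,y')$ with $yRy'$ gives a row. It has a $\mathsf{blank}$-world in every column, a $\mathsf{src}_R$-world in $y$, and a $\mathsf{tgt}_R$-world in $y'$. It covers no column.

The induced column structure is the given one, and no row covers a line.

Put $h(y):=\zeta$ if $y$ has rank $\mu+\zeta$, and $h(y):=0$ if $y$ has rank below $\mu$. Give all worlds on histories through the cell $(x,y)$ the ordinal utility
$$2\cdot h(y)+1\ \text{ if }x\text{ covers }y,\qquad 2\cdot h(y)\ \text{ otherwise}.$$
These ordinals are below $\mu$.

The cone of a column $y$ includes $\{y'\mid h(y')>h(y)\}$ and is included in $\{y'\mid h(y')\ge h(y)\}$. So the null sets of columns are the bounded sets, and Y1 is valid. For rows, $x\preceq x'$ iff $x'$ covers every column that $x$ covers. This order is directed, so every cone is large. If $q$ meets each line at most once, then the rows covering $q$ form a cone. So Y2 is valid, and the fan validates $\alpha_\sigma$.

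**(2)** Take any frame of $\alpha_\sigma$. By X1 it has a root. By X2, the states for agent 1 at this root are the columns, and the states for agent 2 are the rows. Identify the columns with $V_\delta$, where $\delta=\nu+\nu$ and $\nu\ge\mu$ is regular. Put $\kappa:=|V_\delta|$.

*Claim A. Every set $Z$ of at most $\kappa$ rows is null.*

Assign distinct lines to the rows in $Z$. By Y3, we can pick on the line of each $x\in Z$ a column not covered by $x$. Let $q$ be the set of these columns. By Y2, the rows covering $q$ form a large set, and this set is disjoint from $Z$.

In particular every single row is null, so the frame is not neutral. Suppose that it is an $L$-frame, that $D$ separates $L$, and that $|D|<\mu$.

*Claim B. Every $\sqsubseteq$-upward closed set $U$ of columns is the upward closure of a bounded set.*

Let $A\subseteq U$ be a maximal set of columns with pairwise disjoint cones. Write $A{\uparrow}$ for its upward closure.

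The set $A$ is null. Indeed, a cone containing some $y\in A$ includes $y{\uparrow}$, which contains no other member of $A$. As $\{y\}$ is null, $y{\uparrow}$ has a subcone avoiding $y$.

The set $U\setminus A{\uparrow}$ is null too. Suppose a cone contains some $y\in U$. By maximality, $y{\uparrow}$ meets $A{\uparrow}$. The cone of a common element is a subcone lying inside $A{\uparrow}$.

So $A\cup(U\setminus A{\uparrow})$ is null, and it is bounded by Y1. Its upward closure is $U$, which proves the claim.

We now count rows. For a row $x$ and $l\in D$, put
$$\begin{aligned}
A_l(x)&:=\{y\mid\text{every world in }x\cap y\text{ has utility}\ge l\},\\
B_l(x)&:=\{y\mid\text{some world in }x\cap y\text{ has utility}\ge l\}.
\end{aligned}$$
Call the family $(A_l(x),B_l(x))_{l\in D}$ the *profile* of $x$. Since $D$ separates $L$,
$$x\preceq x'\iff B_l(x)\subseteq A_l(x')\text{ for all }l\in D.\tag{$*$}$$

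All the sets $A_l(x)$ and $B_l(x)$ are upward closed in the dominance order of agent 2. By Claim B, a profile is therefore determined by a family of $2|D|<\nu$ bounded sets. Since $\delta$ has cofinality $\nu$, these sets lie in a single $V_\gamma$ with $\nu\le\gamma<\delta$. So the number of profiles is at most
$$\sum_{\nu\le\gamma<\delta}\big(2^{|V_\gamma|}\big)^{2|D|}\ \le\ \sum_{\nu\le\gamma<\delta}|V_{\gamma+1}|\ =\ \kappa .$$

Let $Z$ contain one row of each occurring profile. For any row $x$, the set $\{x\}$ is null, so $x\preceq x'$ for some $x'$. By $(*)$, we have $x\preceq z$ for the row $z\in Z$ with the profile of $x'$. Thus $Z$ meets every cone and is not null. This contradicts Claim A. $\square$

The *Löwenheim number* of second-order logic is the supremum, over all satisfiable second-order sentences, of the least size of a model.

**Corollary 1 (OPTIMAL BOUND).** *Let $n\ge2$.*

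1. *Some formula has an $\omega_1$-valued frame but no real-valued frame.*
2. *The supremum of $val(\alpha)$, over all formulae with a utilitarian frame, is the Löwenheim number of second-order logic.*

*Proof.* For (1), let $\sigma$ express uncountability and take $D=\mathbb Q$.

For (2), suppose that the least model of a second-order sentence $\tau$ has size $\lambda$. Let $\sigma$ say that some set smaller than the domain carries a model of $\tau$. Then $val(\alpha_\sigma)>\lambda$.

Conversely, represent $util$ by the total preorder it induces on $W$. The utilitarian frames of a formula $\alpha$ are then the models of one second-order sentence, and a frame uses at most $|W|$ values. So $val(\alpha)$ is at most the Löwenheim number. $\square$

## 5 Transformations to Neutral Frames

In this section we reverse the transformation of [2] for Murakami's language $\mathcal L_0$, which omits $\mathsf G$, $\mathsf H$ and $[Ag]$. The result is akin to the finite model property of the extensions of $\mathbf{S5}^2$ [4]. The colouring by sums of indices in the proof is a familiar device for product frames.

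**Theorem 3 (NEUTRALITY FOR $\mathcal L_0$).** *Let $n\ge1$, and let $\mathcal C$ be a class of utilitarian frames over arbitrary scales. Some class of neutral frames with finite moments validates exactly the same $\mathcal L_0$-formulae as $\mathcal C$.*

*Proof.* Truth in $\mathcal L_0$ depends only on the current moment. Let $\phi\in\mathcal L_0$ fail at a moment $m$ of a frame in $\mathcal C$. It suffices to find a neutral frame with finite moments that refutes $\phi$ and validates every $\mathcal L_0$-formula valid at $m$. We first simplify the valuation and then take a quotient.

Let $\Sigma$ be the set of subformulae of $\phi$, and let $t(w)$ be the $\Sigma$-theory of $w\in m$. For a choice $K$, put $T(K):=\{t(w)\mid w\in K\}$. Call $K$ *common* if infinitely many choices of the same agent have the same value of $T$, and *rare* otherwise. There are finitely many rare choices.

Let $k=2^{|\Sigma|}$. Give each choice an index $\iota(K)\in\mathbb Z_k$, in such a way that all indices occur in each infinite class of choices with the same agent and the same value of $T$. For each non-empty set $A$ of $\Sigma$-theories, fix a surjection $g_A:\mathbb Z_k\to A$. For $w\in K_1\cap\dots\cap K_n$, define
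$$t'(w):=\begin{cases}t(w)&\text{if at most one }K_i\text{ is common},\\ g_A\big(\sum_i\iota(K_i)\big)&\text{otherwise, where }A=\bigcap_iT(K_i).\end{cases}$$
Note that $A$ contains $t(w)$.

We claim that $\{t'(w)\mid w\in K\}=T(K)$ for every choice $K$. The inclusion from left to right is clear. Conversely, let $w\in K=K_i$. If the first case applies to $w$, we are done. Otherwise some $K_j$ with $j\ne i$ is common. Replace it by a choice with the same value of $T$ and a suitable index. The resulting cell lies in $K$, and $t'$ takes the value $t(w)$ on it.

Let $V'$ make $p$ true at $w$ iff $p\in t'(w)$. By induction, each $\psi\in\Sigma$ holds at $w$ under $V'$ iff $\psi\in t'(w)$. For the modal steps, the claim shows that the same choices are included in $\|\psi\|$ under both valuations. It also shows that $t'(w)$ is the old theory of some world in the $i$-choice of $w$, for each $i$. Hence $V'$ still refutes $\phi$.

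Call two choices of an agent *equivalent* if they are equal, or if all of the following hold:

- both are common;
- they agree on $T$ and $\iota$;
- for each selection of rare choices for the other agents, the two resulting cells contain the same values of $t'$.

There are finitely many equivalence classes. The set of values of $t'$ in a cell depends only on the classes of its coordinates. With at most one common coordinate this follows from the definition of equivalence, and otherwise from the definition of $t'$.

Send $w\in K_1\cap\dots\cap K_n$ to $f(w):=([K_1],\dots,[K_n],t'(w))$. The image $m'$ is finite. Partition it for agent $i$ by the $i$-th coordinate. Then (C2) holds, and by the preceding paragraph $f$ maps each choice onto a choice.

Call a set of choices in $m'$ large if its preimage is large. This defines a proper filter on a finite set, so it is generated by a non-empty set of choices. Declare these choices ideal. By induction, $f$ preserves and reflects truth in $\mathcal L_0$ whenever a valuation on $m'$ is pulled back to $m$. Thus $m'$ validates every $\mathcal L_0$-formula valid at $m$. It refutes $\phi$, because $V'$ is such a pullback.

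Finally, take a neutral fan with root $m'$. Its singleton moments also validate every $\mathcal L_0$-formula valid at $m$, as one sees from the valuations that are constant on $m$. $\square$

**The Problem with the Grand Coalition.** By Theorem 2, Theorem 3 fails for $n\ge2$ once tense is added. It also fails if we add only $[Ag]$, because the sizes of cells can serve as labels.

**Proposition 1.** *Let $n\ge2$. There are tense-free formulae $\alpha$ and $\theta$ such that every neutral frame of $\alpha$ validates $\neg\theta$, whereas some two-valued frame of $\alpha$ does not.*

*Proof.* Let $\gamma_k$ say that exactly $k$ of the four truth-value patterns of $q,r$ occur in the current $[Ag]$-class. Put
$$\theta:=\Box\langle2\rangle\gamma_3\wedge\Box\langle2\rangle\gamma_2,\qquad Sp:=\langle1\rangle(\gamma_2\wedge\langle2\rangle(\gamma_3\wedge p)),$$
$$\alpha:=(\theta\wedge\otimes_1p)\to\big(\otimes_1Sp\wedge\Diamond(p\wedge\neg Sp)\big).$$

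Suppose $\theta$ is satisfied at a moment of a neutral frame. Let $p$ be true exactly on the ideal rows of that moment. Then $\otimes_1p$ holds, and $\otimes_1Sp$ contradicts $\Diamond(p\wedge\neg Sp)$. So $\alpha$ fails.

Now take a fan with rows and columns $\omega$, one choice for each other agent, and utility $u_2$. Let the cell $(x,y)$ have three worlds if $x=y$, two if $x=y+1$, and one otherwise. Then $\theta$ is satisfiable at the root and nowhere else.

When $\theta$ holds, $\gamma_3$ holds exactly on the cells $(y,y)$, and $\gamma_2$ exactly on the cells $(y+1,y)$. So $Sp$ holds on row $x$ iff $x\ge1$ and $p$ holds somewhere in the cell $(x-1,x-1)$. If $p$ holds throughout cofinitely many rows, then so does $Sp$. Moreover, $Sp$ fails on the first row that meets $\|p\|$. Hence $\alpha$ is valid. $\square$

## 6 Conclusion and Future Work

The agreement between neutral and utilitarian frames proved in [2] extends to the logic of every class of utilitarian frames in Murakami's language. In the language of TDS with at least two agents, it fails already for finitely axiomatized logics that are complete for utilitarian frames. The two values that suffice for TDS must be replaced, for arbitrary axioms, by the Löwenheim number of second-order logic.

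Two questions remain. Our examples use the choice matrix of two agents, and we do not know whether a single axiom can separate the two semantics for one agent. We also do not know whether a consistent, finitely axiomatized extension of TDS can be complete for its utilitarian frames while having no real-valued frame.

## A Proofs

**Proof of Lemma 1.** (1) This is immediate for neutral frames. In a utilitarian frame, the large sets are closed under supersets. They are closed under binary intersections, by passing to a subcone twice. The full set is large and the empty set is not.

Let $P=\{K\mid K\subseteq\|\phi\|\}$. Suppose $\otimes_i\phi$ holds, and consider a cone. Either it is included in $P$, or it contains some $K\notin P$. In the second case, Definition 2 gives $K'\succ K$ with $K'{\uparrow}\subseteq P$. So $P$ is large.

Conversely, let $P$ be large and $K\notin P$. Take $K'\sqsupseteq K$ with $K'{\uparrow}\subseteq P$. Then $K\notin K'{\uparrow}$, so $K\prec K'$, as Definition 2 requires.

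(2) This is an instance of the transformation in [2]. Give a world utility 1 if it lies in an ideal choice of every agent, and 0 otherwise. Then $K\preceq K'$ whenever $K'$ is ideal. If $K$ is ideal and $K'$ is not, a state composed of ideal choices shows that $K\not\preceq K'$. So the ideal choices form a cone that is included in every cone. A set is therefore large iff it contains them.

(3) The non-deontic axioms of TDS depend only on the skeleton. The deontic axioms are the K axiom for $\otimes_i$ and
$$\Box\phi\to\otimes_i\phi,\qquad\otimes_i\phi\to\Diamond[i]\phi,\qquad\Diamond{\otimes_i}\phi\to\Box{\otimes_i}\phi,$$
$$\Box([i]\phi\to[i]\psi)\to(\otimes_i\phi\to\otimes_i\psi).$$
They follow from (1). Substitution, modus ponens and necessitation preserve validity on a frame.

The irreflexivity rule infers $\phi$ from $(\Box\neg p\wedge\Box(\mathsf Gp\wedge\mathsf Hp))\to\phi$, where $p$ does not occur in $\phi$. Given a world, make $p$ false exactly on its moment. The antecedent then holds by (T7), and $\phi$ is unaffected. So this rule also preserves validity on each frame. $\square$

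**Proof of Lemma 2.** X1 is valid iff every history has a first world. At a standard root, $R_a$ is $<$ and $R_b$ is $>$, so X2–X5 are valid.

Conversely, suppose X2–X5 are valid at a root. By X2, agents $i\ge3$ have one choice. By X4, with $p$ true on a single choice, matching is a bijection between rows and columns. Cells are non-empty, so distinct rows $x,x'$ satisfy $xR_ax'$ or $xR_bx'$.

By X5, the rows with $R_a,R_b$ form a Kripke frame of $\mathbf T_\omega$. This logic contains the converse axioms, transitivity and seriality for $[a]$, and Löb's axiom for $[b]$. Hence $R_a$ is a strict well-order without a last element, and $R_b$ is its converse.

The logic also contains $[a]([a]p\to p)\to(\langle a\rangle[a]p\to[a]p)$. On an ordinal greater than $\omega$, this fails at $0$ when $p$ holds exactly at the infinite ordinals. So the rows have order type $\omega$. Number the columns by matching. The cell $(x,y)$ then contains an $a$-world iff $x<y$, a $b$-world iff $x>y$, and an $e$-world iff $x=y$. So the root is standard.

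At a standard root, $col(p)$ holds on row $x$ iff $p$ holds throughout column $x$. For $q$ constant on rows, $\langle a\rangle[a]q$ says that $q$ holds on cofinitely many rows, and $\mathsf E([b]\bot\wedge q)$ says that it holds on row $0$. By Lemma 1(1), X6 and X7 express the stated conditions on large sets. $\square$

**Proof of Lemma 4.** We combine two standard devices: naming points with the difference operator, and reading quantifiers as modalities on assignments (see [5, Ch. 7]). In this proof, $\Diamond$ denotes the universal diamond.

Add relations $Q,Q'$ with the usual axioms making them converse, and with
$$\Diamond p\to\Diamond(p\wedge\neg\langle Q\rangle p),\qquad\Diamond p\to p\vee\langle Q\rangle p\vee\langle Q'\rangle p .$$
These axioms can be validated on any set, by taking a strict well-order for $Q'$. When they are valid, $Q\cup Q'$ is inequality. So
$$one(p):=\Diamond(p\wedge\neg\langle Q\rangle p\wedge\neg\langle Q'\rangle p)$$
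says that $p$ holds at exactly one point.

Every universal sentence $\forall x_1\dots x_r\,\psi$, with $\psi$ quantifier-free, is now expressed by the validity of $\bigwedge_jone(p_j)\to\psi'$. Here $\psi'$ results from replacing $x_iRx_j$ by $\Diamond(p_i\wedge\langle R\rangle p_j)$, and $x_i=x_j$ by $\Diamond(p_i\wedge p_j)$.

Write $\theta=\forall\bar P\,\theta_0$, with $\theta_0$ first-order. Choose $k$ so that $\theta_0$ uses only the variables $v_1,\dots,v_k$ and each $P$ in $\bar P$ has arity at most $k$. Add relations $\pi_1,\dots,\pi_k$ with the axioms
$$\langle\pi_j\rangle p\leftrightarrow[\pi_j]p,\qquad\bigwedge_j\Diamond p_j\to\Diamond\bigwedge_j\langle\pi_j\rangle p_j .$$
These say that each $\pi_j$ is a total function, and that $z\mapsto\bar\pi z:=(\pi_1z,\dots,\pi_kz)$ maps the domain onto the set of its $k$-tuples. Such functions exist on every infinite set. We regard $\bar\pi z$ as an assignment to $v_1,\dots,v_k$.

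Add relations $S_j$ for $j\le k$, and $T_\gamma$ for each atomic subformula $\gamma$ of $\theta_0$, defined as follows:

- $zS_jz'$ iff $\pi_lz=\pi_lz'$ for all $l\ne j$;
- if $\gamma$ is $P(v_{j_1},\dots,v_{j_r})$ with $P$ in $\bar P$, then $zT_\gamma z'$ iff $\pi_lz'=\pi_{j_l}z$ for all $l\le r$;
- for any other $\gamma$, $zT_\gamma z'$ iff $\bar\pi z$ satisfies $\gamma$.

As the $\pi_j$ are total functions, these definitions can be written as universal sentences, and hence as modal axioms.

Translate $\theta_0$ by replacing $\exists v_j$ with $\langle S_j\rangle$ and $\forall v_j$ with $[S_j]$. Replace an atom $\gamma$ involving $P$ with $\langle T_\gamma\rangle p_P$, and every other atom $\gamma$ with $\langle T_\gamma\rangle\top$.

A valuation $V$ interprets each $r$-ary $P$ as $\{(\pi_1z,\dots,\pi_rz)\mid z\in V(p_P)\}$, and every interpretation of $\bar P$ arises in this way. By induction, the translation of a subformula holds at $z$ iff $\bar\pi z$ satisfies that subformula. So the translation of $\theta_0$ is valid iff $\theta$ holds. Let $\beta$ be its conjunction with all the axioms above. $\square$

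**Proof of Lemma 5.** Use a further relation $\varepsilon$. The following conditions are $\Pi^1_1$:

- $\rho$ is the strict part of a well-founded total preorder without maximal elements;
- $\varepsilon$ is extensional and included in $\rho$;
- for every $y$ and every $P\subseteq\{x\mid x\mathrel\rho y\}$, there is $z$ with $\neg(y\mathrel\rho z)$ and $P=\{x\mid x\mathrel\varepsilon z\}$.

Let $\delta$ be the order type of the $\rho$-levels, and let $Y_\gamma$ be the union of the first $\gamma$ levels. The conditions say that $\delta$ is a limit ordinal and that taking $\varepsilon$-extensions is a bijection from $Y_{\gamma+1}$ onto $\mathcal P(Y_\gamma)$, for each $\gamma<\delta$. By induction, the Mostowski collapse maps $Y_\gamma$ onto $V_\gamma$. So the models are exactly the structures $(V_\delta,\in)$ with $\delta$ a limit, and $\rho$ compares ranks.

For $\nu<\delta$, all finitary relations on $\nu$ belong to $V_\delta$. Hence "$\nu$ is an infinite regular cardinal satisfying $\sigma$" is correctly expressed by a first-order formula over $V_\delta$. Add a relation symbol and require that, for some such $\nu$, it is an order isomorphism from $\nu$ onto the ordinals $\ge\nu$ of the model. This can be arranged exactly when $\delta=\nu+\nu$.

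Finally, add the graphs of two functions $f,g$. Require that $y\mapsto(f(y),g(y))$ is a bijection from $Y$ onto $Y\times Y$, and that $y\sim y'$ iff $y\ne y'$ and $f(y)=f(y')$. These conditions are first-order, and the fibres of $f$ are the lines. Let $\theta_\sigma$ be the conjunction of all the conditions. $\square$
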